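# Overproduction of the Double Description Method in the Reverse Direction: Lower Bounds for Every Insertion Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt analyzed the Double Description Method on random polyhedra given by $m$ inequalities in $\mathbb R^n$. For normals uniform on the sphere and $m\gg n$ he found that it produces about $n$ times as many vertices as it keeps. We show that no factor polynomial in $n$ is valid for the way back, from the vertices and extreme directions to the inequalities.

Fix $d$, let $n$ be large and $m\ge n+d$, and take any distribution of the Rotation-Symmetry Model. Then the expected number of facets that are computed and later deleted is at least $c_d\,n^{d(d-1)/2}$ times the expected number of input vectors. This holds even if the insertion order is chosen optimally for each instance. For $m=n+d$ a lexicographic order achieves the factor $O(n^{d(d+1)/2-1})$, so the leading term of the exponent is sharp. The proof also yields simple polytopes on which no insertion order of the vertices is output-polynomial.

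## 1. Introduction

### 1.1. *The Problem*

Consider the polyhedron
$$X=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le 1\},\qquad m\ge n .$$
In the **Rotation-Symmetry Model (RSM)** the $a_i$ are independent and have a common rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. There are two conversion tasks.

- (Forward direction) Given the inequalities, find the vertices and extreme directions of $X$.
- (Reverse direction) Given the vertices and extreme directions, find the facets of $X$.

The Double Description Method [10] and its dual form, the Beneath-Beyond Algorithm, solve both tasks by inserting the input one element at a time. Borgwardt [2] studied the forward direction for a one-parameter family of RSM distributions. For the uniform distribution on the sphere and $m\gg n$ he obtained an *overproduction factor* of $n$, and he concluded that pivoting is better on average. He left two reservations: a clever insertion order might remove the overproduction, and degenerate input might reverse the ranking of the algorithms.

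The reverse direction allows us to test both points on his own polyhedra. Its input still has a rotation-invariant law. But it is degenerate, because many vertices of $X$ lie on each facet.

The known lower bounds come from specially constructed polytopes. Avis, Bremner and Seidel [1] gave families that defeat triangulation methods and several common insertion rules. The closest earlier result is that of Bremner [3], whose polytopes defeat every insertion order. As Joswig [7] points out, these are neither simple nor simplicial. For simple polytopes the reverse task is solvable in polynomial time by the primal–dual method of Bremner, Fukuda and Marzetta [4]. For cubes a lexicographic order keeps all intermediate hulls small [8]. We know of no earlier superpolynomial bound for all orders on the vertices of simple polytopes, or on RSM polyhedra.

### 1.2. *The Aim of This Paper*

Put $a_0=0$ and homogenize:
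$$K=\{(x_0,x)\in\mathbb R^{n+1}\mid y_i:=x_0-a_i^Tx\ge0,\ i=0,\dots,m\}.\tag{1}$$
A *generator* of a pointed cone is a vector spanning an extreme ray, one for each ray. The cone $K$ has $N=V+U$ generators, where $V$ counts the vertices of $X$ and $U$ its extreme directions. Almost surely any $n+1$ of the slacks $y_i$ are linearly independent. Then $K$ is simple: each generator has exactly $n$ tight indices and $n$ neighbours.

For an order of the generators, let $D$ be the number of facets that the method deletes during its run (see Section 2). Let $D^*$ be the minimum of $D$ over all orders. This is a lower bound for the work of every implementation that maintains the facets of the intermediate cones. Our aim is to compare $D^*$ with $N$.

Throughout, $d\ge1$ is a fixed integer and $r=d+1$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The thresholds hidden in the word "large" also depend only on $d$.

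### 1.3. *The Main Results*

**Theorem 1.** *For all large $n$, all $m\ge n+d$ and every RSM distribution,*
$$E(D^*)\ \ge\ c\,n^{\binom d2}\,E(N).$$
*Consequently, if $n\to\infty$ and $m-n\to\infty$, then $E(D^*)/E(N)$ grows faster than every power of $n$.*

There is no upper restriction on $m$, so the range $m\gg n$ is included. For fixed $m-n$ we have bounds from both sides.

**Theorem 2.** *Let $m=n+d$ with $n$ large. For every RSM distribution the following statements hold with probability at least $1-e^{-cn}$.*

(a) *We have $cn^{d+1}\le N\le Cn^{d+1}$ and*
$$c\,n^{\binom d2}\ \le\ D^*/N\ \le\ C\,n^{\binom{d+1}2-1}.$$
*In particular, $D^*\ge cN^{d/2}$.*

(b) *Every triangulation of the boundary of $K$ that uses only generators has at least $2^{cn}$ maximal cells.*

Since $d$ is arbitrary, no single polynomial in the size of input and output bounds the typical work on RSM polyhedra, whatever the insertion rule. The lower bounds rest on the following deterministic example.

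**Theorem 3.** *For all large $L$ there is a simple polytope with $L^{d+1}$ vertices and $(d+1)L$ facets such that every insertion order of its vertices has*
$$D\ge c\,L^{d+1+\binom d2}.$$
*It is combinatorially a product of $d+1$ simplices, and its coordinates are rational with bit length polynomial in $L$.*

Section 3 shows that generic small perturbations of a product of simplices are hard for every order. Sections 4 and 5 show that an RSM polyhedron has many large faces of this kind. Section 6 combines the two facts.

## 2. The Algorithm

Let $v_1,\dots,v_N$ be the generators of a pointed polyhedral cone, and let $K_l=\operatorname{cone}(v_1,\dots,v_l)$. Facets of $K_l$ are taken relative to its linear span. If $v_l$ lies outside the span of $K_{l-1}$, then $K_l$ is a pyramid and we put $\operatorname{del}(v_l)=0$. Otherwise the method deletes the facets of $K_{l-1}$ whose inequality is violated by $v_l$, and $\operatorname{del}(v_l)$ is their number. We define
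$$D=\sum_{l=1}^N\operatorname{del}(v_l).$$
The generators $v_1,\dots,v_{l-1}$ are the *predecessors* of $v_l$.

**Lemma 1.** *Let $\Phi$ be a face containing the generator $v$, and let $\operatorname{del}_\Phi(v)$ refer to the induced order on $\Phi$. Then $\operatorname{del}(v)\ge\operatorname{del}_\Phi(v)$.*

*Proof.* Let $P$ be generated by the predecessors of $v$. Those in $\Phi$ generate the face $P'=P\cap\Phi$ of $P$. We may assume $v\in\operatorname{span}P'$. Every facet of $P'$ is the intersection of $P'$ with a facet of $P$, and on $\operatorname{span}P'$ their inequalities agree up to a positive factor. Different facets of $P'$ require different facets of $P$. ∎

We describe cones by Gale vectors. For a family $z=(z_j)_{j\in M}$ in $\mathbb R^d$ put
$$Q(z)=\Big\{y\in\mathbb R^M\ \Big|\ y\ge0,\ \sum_j y_jz_j=0\Big\}.$$
For $A\subset M$, the vectors supported in $A$ form a face $Q_A$. We call $z$ *in general position* if any $d$ of its vectors are independent. In that case each generator is determined by its support, which has $d+1$ elements. The linear dependencies supported in a set $A$ with $|A|\ge d$ then form a space of dimension $|A|-d$.

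For $m=n+d$ the slacks almost surely identify $K$ with such a cone, where $|M|=m+1$.

## 3. Deterministic Complexity Bounds

### 3.1. *An Upper Bound for a Lexicographic Order*

Order $M$ linearly. Let one generator precede another if the largest index at which their supports differ belongs to the second.

**Proposition 1.** *If $z$ is in general position, this order satisfies $\operatorname{del}(v)\le C|M|^{\binom{d+1}2-1}$ for every generator $v$ of $Q(z)$.*

*Proof.* Let $\beta_0>\dots>\beta_d$ be the support of $v$, and put
$$M_t=\{\beta_0,\dots,\beta_{t-1}\}\cup\{j\mid j<\beta_t\},\qquad t=0,\dots,d.$$
Every generator supported in $M_t$ precedes $v$. Say that a predecessor has *type $t$* if $\beta_t$ is the largest $\beta_i$ missing from its support. That support lies in $M_t$ and contains $\beta_0,\dots,\beta_{t-1}$.

Let $f^Ty\ge0$ define a facet deleted by $v$. Call $t$ *active* if the facet contains a predecessor of type $t$. For each active $t$, Farkas' lemma gives $u_t\in\mathbb R^d$ with $f_j\ge u_t^Tz_j$ on $M_t$. A predecessor of type $t$ lies on the facet exactly when equality holds on its support.

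If an index $j$ occurs in the support of some predecessor, then it occurs in one on the facet. Otherwise the facet would be given by $y_j\ge0$, which $v$ satisfies. For all such $j$ we therefore have
$$f_j=\max\{u_t^Tz_j\mid t\text{ active},\ j\in M_t\}.$$
So the facet is determined by the active set and by the signs of the $O(|M|)$ numbers $(u_s-u_t)^Tz_j$.

For consecutive active values $t<s$, the vector $u_s-u_t$ is orthogonal to $z_{\beta_0},\dots,z_{\beta_{t-1}}$. Given the active set, these differences thus range over a space of dimension at most $\sum_{t<d}(d-t)=\binom{d+1}2$. The claim follows because $H$ linear forms on a $q$-dimensional space have $O_q(H^{q-1})$ sign vectors. ∎

### 3.2. *Generic Gale Vectors*

For $A\subset M$ and subsets $S_1,\dots,S_s\subset A$ with $s\le|M|$, consider the homogeneous linear system
$$f_j-u_t^Tz_j=0\qquad(1\le t\le s,\ j\in S_t)\tag{2}$$
in the unknowns $f\in\mathbb R^A$ and $u_1,\dots,u_s\in\mathbb R^d$. We call $z$ *generic* if it is in general position and each system (2) has the largest rank possible for its index sets. This excludes only a proper algebraic set.

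Identify $\mathbb R^d$ with the orthogonal complement of $\mathbf 1=(1,\dots,1)$ in $\mathbb R^{d+1}$. Let $\zeta_0,\dots,\zeta_d$ be the projections of the unit vectors $e_0,\dots,e_d$.

**Remark 1.** Genericity is preserved by invertible linear maps and by nonzero rescalings of single vectors. These operations take any $d+1$ vectors in general position to $\zeta_0,\dots,\zeta_d$. Hence Lebesgue-almost every extension of $\zeta_0,\dots,\zeta_d$ by further vectors is generic.

Given $f\in\mathbb R^A$, a *block of $f$ on $A$* is a set $\{j\in A\mid f_j=u^Tz_j\}$, for some $u\in\mathbb R^d$, that has more than $d$ elements. Put
$$\chi_f(A)=\sum_{\text{blocks }S}(|S|-d).$$
If a generator $y$ of $Q_A$ satisfies $f^Ty=0$, then $f$ is orthogonal to the only dependency on its support. So this support lies in a block. It follows that
$$\operatorname{rank}\{\text{generators }y\text{ of }Q_A\mid f^Ty=0\}\le\chi_f(A).\tag{3}$$
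From the definition we also get
$$\chi_f(A)-\chi_f(A\setminus\{j\})=\#\{\text{blocks on }A\text{ that contain }j\}.\tag{4}$$

The next inequality is the counting condition in Whiteley's theorem on liftings of generic pictures [12]. We include a proof for our notion of genericity.

**Lemma 2.** *Let $z$ be generic, and suppose that $f\in\mathbb R^A$ is not of the form $(u^Tz_j)_{j\in A}$. Then $\chi_f(A)\le|A|-d-1$.*

*Proof.* Take any $s\le|M|$ distinct blocks $S_t$. Their vectors $u_t$ are distinct. We claim that the rows of (2) are independent. A row dependency is an array $(\omega_{jt})$, indexed by the pairs with $j\in S_t$, such that
$$\sum_t\omega_{jt}=0\ \text{ for all } j,\qquad \sum_j\omega_{jt}z_j=0\ \text{ for all } t.$$

The rank of (2) is constant near $z$. So the solution $(f,u)$ can be continued differentiably when $z$ moves in an arbitrary direction $\dot z$. Differentiating (2) and applying $\omega$ gives $\sum_{j,t}\omega_{jt}u_t^T\dot z_j=0$. Hence $\sum_t\omega_{jt}u_t=0$ for every $j$.

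It follows that $(\omega_{jt}\,p(u_t))$ is again a row dependency for every affine function $p$. By iteration this holds for every polynomial $p$. Choose $p$ equal to $1$ at one $u_t$ and to $0$ at the others. The first condition on a dependency then gives $\omega_{jt}=0$. This proves the claim.

The solution space of (2) contains the $d$-dimensional space of solutions with all $u_t=u$ and $f_j=u^Tz_j$. It also contains our solution, which is not of this kind. Therefore $\sum_t|S_t|\le|A|+ds-(d+1)$, that is,
$$\sum_t(|S_t|-d)\le|A|-d-1.$$
In particular $s<|M|$. So there are fewer than $|M|$ blocks, and we may take all of them. ∎

### 3.3. *A Lower Bound for Perturbed Products of Simplices*

Let $M$ be partitioned into classes $W_0,\dots,W_d$ of size $L$, and assume
$$\|z_j-\zeta_i\|\le\varepsilon\qquad(j\in W_i).\tag{5}$$
Here $\varepsilon=\varepsilon(d)<1/2$ is small. A *transversal* consists of one element from each class. For small $\varepsilon$ every transversal carries a positive dependency, unique up to scaling. The vectors of a set that misses a class lie in an open halfspace. So the generators of $Q(z)$ correspond to the $L^{d+1}$ transversals, and $Q(z)$ is combinatorially the cone over a product of $d+1$ simplices.

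If $z$ is also generic, we call $Q(z)$ a *product cone of width $L$*. The value of $\varepsilon$ will be fixed in Lemma 3.

**Proposition 2.** *For large $L$, every order on a product cone of width $L$ has $D\ge cL^{d+1+\binom d2}$.*

Fix an order. A *pattern* is a triple $(\alpha,\beta,F)$, where $\alpha$ and $\beta$ are disjoint transversals, that has the following two properties after a suitable renumbering of the classes.

- $F$ is the disjoint union of $\alpha$, $\beta$ and sets $Z_i\subset W_i$, where $Z_0=\emptyset$ and $|Z_i|=i-1$ for $i\ge1$.
- A transversal $w\ne\beta$ in $F$ precedes $\beta$ exactly when $w_t=\alpha_t$ at the first position $t$ with $w_t\ne\beta_t$.

Thus $|F|=2(d+1)+\binom d2$. We first attach a deleted facet of the run on $Q_F$ to each pattern.

**Lemma 3.** *If $\varepsilon$ is small enough, every pattern has the following properties. The predecessors of $\beta$ in $Q_F$ generate a cone of dimension $|F|-d$. This cone has a facet $f^Ty\ge0$, violated by $\beta$, such that every $j\in F\setminus(\alpha\cup\beta)$ lies in at least two blocks of $f$ on $F$.*

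*Proof.* Consider first the limiting configuration $z_j=\zeta_i$ for $j\in W_i$. Its generators are the $0/1$-vectors of the transversals. The functional
$$\lambda(y)=y_{\alpha_1}+\dots+y_{\alpha_d}-y_{\beta_0}$$
gives the number of $\alpha$-entries of a transversal, minus one. It is negative at $\beta$ and nonnegative on the predecessors. The predecessors with $\lambda=0$ form the sets
$$T_t=\{w\mid w_i=\beta_i\ (i<t),\ \ w_t=\alpha_t,\ \ w_i\ne\alpha_i\ (i>t)\},\qquad t=0,\dots,d.$$

Among them are the $d+1$ transversals obtained from $\beta$ by substituting a single $\alpha_t$. Among them are also the $\binom d2$ transversals obtained by substituting $\alpha_0$ and one element of some $Z_i$. These $|F|-d-1$ vectors are independent. The predecessor $(\alpha_0,\alpha_1,\beta_2,\dots,\beta_d)$ has $\lambda=1$. So the predecessor cone has full dimension $|F|-d$, and $\lambda$ defines a facet.

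For each $t$ draw a random member of $T_t$ as follows. Independently in each class $i>t$, take each $j\in Z_i$ with probability $2/(2i-1)$, and take $\beta_i$ with probability $1/(2i-1)$. Let $\bar y$ be the sum of the $d+1$ expected vectors. It lies in the relative interior of the facet, and
$$\bar y_{\alpha_t}=1,\qquad \bar y_j=\frac{2i}{2i-1}>1\quad(j\in Z_i).\tag{6}$$

The size of $F$ is fixed. It therefore suffices to prove the assertion for all late terms of an arbitrary sequence of generic configurations on $F$ that tends to the limiting one. Identify their dependency spaces by dropping the coordinates $\beta_1,\dots,\beta_d$, and normalize the generators to coordinate sum $d+1$. The generators then converge. So the predecessor cones eventually have full dimension, and they have boundary points $y\to\bar y$.

Choose a facet $f$ through $y$. Every limit of the unit normals of these facets is valid for the limiting cone and vanishes at $\bar y$. It is thus a positive multiple of $\lambda$. Hence eventually $\beta$ violates $f$, and all predecessors on this facet belong to $T_0\cup\dots\cup T_d$.

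Write $y$ as a nonnegative combination of these predecessors. By (6), the total coefficient of each $T_t$ tends to $1$, whereas $y_j$ tends to a value above $1$ for $j\in Z_i$. So $j$ occurs in two transversals $w\in T_t$ and $w'\in T_{t'}$ on the facet, with $t<t'$.

Both lie in blocks. Suppose that they lie in the same block. Then $f$ also vanishes on the transversal obtained from $w$ by substituting $\alpha_{t'}$. This is a predecessor with two $\alpha$-entries, a contradiction. ∎

Next we show that the facets of different patterns remain different in a common larger face. We extend them by sequential lifting, a standard device of polyhedral combinatorics [11].

**Lemma 4.** *For fixed $\alpha$ and $\beta$, there are at most $\operatorname{del}(\beta)$ sets $F$ such that $(\alpha,\beta,F)$ is a pattern.*

*Proof.* Let $A$ be the union of these sets. Every $j\in A\setminus(\alpha\cup\beta)$ occurs in a predecessor of $\beta$ supported in $\alpha\cup\beta\cup\{j\}$. Indeed, take a pattern containing $j$, and substitute its $\alpha_0$ and $j$ into $\beta$.

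For each $F$ choose a chain $F=A_0\subset A_1\subset\dots\subset A$ that adds one index at a time. Start with the functional $f$ of Lemma 3. When $j$ is added, give $f_j$ the least value that keeps $f$ nonnegative on all predecessors supported in the enlarged set. This value exists by the preceding paragraph, and it makes some predecessor containing $j$ tight.

By induction, the predecessors supported in $A_i$ have rank $|A_i|-d$, and the tight ones have rank $|A_i|-d-1$. So $f$ remains a facet violated by $\beta$. As $f$ does not vanish at $\beta$, Lemma 2 applies. Together with (3) it gives $\chi_f(A_i)=|A_i|-d-1$. By (4),
$$\text{the index added in step $i$ lies in exactly one block of $f$ on }A_i.\tag{7}$$

Suppose that $F\ne F'$ lead to functionals $f,f'$ defining the same facet on $A$. Then $f'_j=\kappa f_j+u^Tz_j$ for some $\kappa>0$ and $u\in\mathbb R^d$. So $f$ and $f'$ have the same blocks on every subset of $A$.

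Since $|F|=|F'|$, we have $F'\not\subset F$. In the chain for $F$, let $i$ be the first step with $F'\subset A_i$, and let $j\in F'\setminus F$ be the index added there. By Lemma 3, $j$ lies in two blocks on $F'$. These extend to two different blocks on $A_i$, which contradicts (7).

So the facets are distinct. Lemma 1, applied to $Q_A$, finishes the proof. ∎

To find patterns in an arbitrary order we use the lexicographic Ramsey theorem of Fishburn and Graham [6, Theorem 1]; see also [5].

> For all $r,q$ there is an $L_0$ such that every linear order on $\{1,\dots,L_0\}^r$ is lexicographic on some subgrid $B_1\times\dots\times B_r$ with all $|B_i|=q$, after permuting the coordinates and reversing some of the $B_i$.

*Proof of Proposition 2.* Take $r=q=d+1$. A lexicographic subgrid contains a pattern. To see this, number the classes by decreasing significance. In class $i$ let $\alpha_i$ be the first element and $\beta_i$ the second, and for $i\ge1$ let $Z_i$ consist of the next $i-1$ elements.

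Now choose $L_0$ elements uniformly at random from each class. The chosen set always contains a pattern. It contains a given pattern with probability at most $(L_0/L)^{|F|}$. Hence there are at least $(L/L_0)^{2(d+1)+\binom d2}$ patterns. By Lemma 4 there are at most $L^{d+1}\sum_\beta\operatorname{del}(\beta)$. ∎

## 4. Marginal Distributions

We return to an arbitrary RSM distribution. Fix a unit vector $e$ and write a random point as $a=b+se$ with $b\perp e$. Put $\rho=\|a\|$ and $s=\rho\sin\gamma$. The variables $\rho$, $\gamma$ and $b/\|b\|$ are independent. The last one is uniform on the unit sphere of $e^\perp$. The latitude $\gamma$ has density $\kappa_n\cos^{n-2}\gamma$ on $(-\pi/2,\pi/2)$, where $\kappa_n\sim\sqrt{n/(2\pi)}$.

For $0\le h<\rho$ let $\gamma_h=\arcsin(h/\rho)$. As in [2, (27), (28)] we use
$$g_0(h)=\kappa_nE(\rho^{-1}\cos^{n-3}\gamma_h;\ \rho>h),\qquad g_1(h)=\tfrac1\pi E(\cos^{n-2}\gamma_h;\ \rho>h).\tag{8}$$
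Both functions are nonincreasing. If $\psi$ is the density of a two-dimensional marginal, then $g_0(h)=\int\psi(x,h)\,dx$ and $g_1(h)=\int|x|\psi(x,h)\,dx$.

For $h>0$ let $\nu_h$ be the law of $b$ given $s=h$. Under $\nu_h$ a coordinate has mean absolute value $\sigma=g_1(h)/g_0(h)$. For $h=0$ we put $\sigma=0$.

**Lemma 5.** *Let $n$ be large, $h\ge0$, $g_1(h)>0$ and $0<\ell<\pi$. Call the point $a$ close if*
$$\ell\le\sqrt n\,\frac{h-s}{\|b\|}\le2\ell\qquad\text{and}\qquad\|b\|\ge\sigma\sqrt n/8 .$$
*Then $a$ is close with probability at least $c\,\ell g_1(h)$.*

*Proof.* Fix $\rho>h$, and put
$$\tau=\frac{h-s}{\|b\|}=\frac{\sin\gamma_h-\sin\gamma}{\cos\gamma}.$$
On $(-\pi/2,\gamma_h]$ this function decreases from $\infty$ to $0$, and $-\tan\gamma\le\tau$. Consequently
$$|d\tau/d\gamma|=1-\tau\tan\gamma\le1+\tau^2,\qquad \cos\gamma\ge(1+\tau^2)^{-1/2}\cos\gamma_h .$$
For $0\le\tau\le2\pi/\sqrt n$, the density of $\tau$ is therefore at least $e^{-2\pi^2}\kappa_n\cos^{n-2}\gamma_h$, and $\|b\|\ge\frac12\rho\cos\gamma_h$.

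By (8), the radii with $\rho\cos\gamma_h<\kappa_n\sigma$ contribute at most $g_1(h)$ to the expectation $E(\cos^{n-2}\gamma_h;\rho>h)=\pi g_1(h)$. For the other radii and $\tau$ in the above range, $\|b\|\ge\kappa_n\sigma/2\ge\sigma\sqrt n/8$. Now integrate over these radii and over $\ell/\sqrt n\le\tau\le2\ell/\sqrt n$. ∎

## 5. Expected Number of Product Faces

A *product face* of $K$ is a face that is linearly isomorphic to a product cone. For such a face $\Phi$, let $I(\Phi)$ be the set of indices that are tight at some generator of $\Phi$.

Since $K$ is simple, for any generator $v\in\Phi$ this set consists of the $n$ tight indices of $v$ and $r$ further indices. There is one further index for each facet of $\Phi$ that misses $v$. Let $\mathcal I_L$ be the family of the sets $I(\Phi)$, where $\Phi$ runs through the product faces of width $L$.

**Proposition 3.** *There is $c_0=c_0(d)>0$ such that, with $L=\lfloor c_0n\rfloor$,*
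$$E(\#\mathcal I_L)\ge c\,n^{-r}E(N)$$
*for all large $n$, all $m\ge n+d$ and every RSM distribution.*

### 5.1. *A Typical Generator*

The generators of $K$ correspond to the facets of $Y=\operatorname{Conv}(a_0,\dots,a_m)$. The extreme directions correspond to the facets containing $a_0$. We work with the more numerous kind of generator.

- **Case V:** $E(V)>E(U)$. Put $\Delta=\{1,\dots,n\}$.
- **Case U:** $E(V)\le E(U)$. Put $\Delta=\{0,\dots,n-1\}$.

Let $m'=\#(\{1,\dots,m\}\setminus\Delta)$. For $m=n+d$ and large $n$ we have $V\le\binom md<2^{-d}\binom m{d+1}=E(U)$, so Case U applies. Thus $m'\ge r$ in both cases.

Let $P^*$ denote probability conditioned on the event that the points indexed by $\Delta$ span a facet of $Y$. Let $e$ be its outer unit normal and $h$ its distance from the origin. Write $a_i=b_i+s_ie$. Given the facet, the other $m'$ random points are independent, and they have the original law conditioned on $s<h$.

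In Case U we have $h=0$. The points $a_1,\dots,a_{n-1}$ keep their unconditioned law, because the facet event has conditional probability $2^{1-m'}$ for almost all of their positions.

In Case V we use the affine Blaschke–Petkantschin formula ([9]; compare [2, (39)]). Given $e$ and $h$, the points $b_1,\dots,b_n$ have the law
$$\Lambda^{-1}\,|\det B|\ \nu_h(db_1)\cdots\nu_h(db_n).\tag{9}$$
Here $B$ has rows $(b_j^T,1)$ and $\Lambda$ is the normalizing constant. The formula extends to radial laws without a density, first to fixed radii by continuity and then by mixing.

For $j\in\Delta$, the face of the simplex $\operatorname{Conv}(b_i\mid i\in\Delta)$ opposite to $b_j$ lies in a hyperplane $\{b\in e^\perp\mid w_j^Tb=\theta_j\}$. We take $w_j$ to be the outer unit normal, and we refer to this face as *ridge $j$*. With $\delta_j=\theta_j-w_j^Tb_j>0$, the barycentric coordinates of $b$ are $(\theta_j-w_j^Tb)/\delta_j$. This gives, for $i\notin\Delta$,
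$$\frac{y_i}{h-s_i}=e^Tx-\sum_{j\in\Delta}\xi_{ij}\frac{y_j}{\delta_j},\qquad\text{where}\quad \xi_{ij}=\frac{w_j^Tb_i-\theta_j}{h-s_i}.\tag{10}$$
The functionals $e^Tx$ and $y_j$, $j\in\Delta$, form a coordinate system on $\mathbb R^{n+1}$.

### 5.2. *Regular and Free Ridges*

A tuple $(j_0,\dots,j_d)$ of distinct indices in $\{1,\dots,n-1\}$ is *$\eta$-regular* if $|\theta_{j_t}|\le\sigma$ for all $t$, and
$$\Big\|\sum_t\lambda_tw_{j_t}\Big\|\ge\eta\max_t|\lambda_t|\qquad\text{for all }\lambda\in\mathbb R^r.$$

**Lemma 6.** *The $P^*$-probability that a given tuple is not $\eta$-regular tends to $0$ as $\eta\to0$ and $n\to\infty$, uniformly in $m$ and in the distribution.*

*Proof.* Consider the affine hull of those $b_j$, $j\in\Delta$, whose index is not in the tuple. Project $e^\perp$ orthogonally along this hull onto an $r$-dimensional subspace. The hull goes to a point $p$, and $b_{j_t}$ goes to a point $p_t$. Put $q_t=(p_t-p)/\|p_t-p\|$.

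The vector $w_{j_t}$ lies in this subspace and is orthogonal to $q_s$ for $s\ne t$. Moreover $\theta_{j_t}=w_{j_t}^Tp$ and $|w_{j_t}^Tq_t|\ge|\det(q_0,\dots,q_d)|$. So the tuple is $\eta$-regular whenever
$$\|p\|\le\sigma\qquad\text{and}\qquad|\det(q_0,\dots,q_d)|\ge\eta.\tag{11}$$

In Case U we have $p=0$. The $q_t$ are independent uniform directions in the $(r+1)$-dimensional orthogonal complement of the other tight points. The volume that they span is almost surely positive, and its law depends only on $r$. This settles Case U.

In Case V fix $e$ and $h$. Let $E_0$ refer to independent points with law $\nu_h$, so that $\Lambda=E_0|\det B|$. Expand $\det B=\sum_j\pm\mu_j$, where $\mu_j=\det(b_i\mid i\ne j)$. Changing the signs of the $b_j$ independently gives the terms independent signs, up to a common factor. The Khintchine and Cauchy–Schwarz inequalities yield
$$\Lambda\ge cE_0\Big(\sum_j\mu_j^2\Big)^{1/2}\ge c\sqrt n\,E_0|\mu_{j_0}|.\tag{12}$$

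Condition on the points outside the tuple. With a factor $R$ that depends only on these points,
$$|\det B|=R\,|\det(p_0-p,\dots,p_d-p)|,\qquad|\mu_{j_0}|=R\,|\det(p,p_1,\dots,p_d)|.$$
Under $E_0$ the $p_t$ are independent and rotation-invariant, and their coordinates have mean absolute value $\sigma$. Hence
$$E_0|\det(p_0,\dots,p_d)|=c_1\sigma^r,\qquad E_0|\det(p,p_1,\dots,p_d)|=c_2\|p\|\sigma^{r-1},$$
where $c_1,c_2>0$ depend only on $r$. The determinant of the vectors $p_t-p$ is affine in $p$. Its mean absolute value is convex and even in $p$. Therefore
$$c_1\sigma^r\le E_0|\det(p_0-p,\dots,p_d-p)|\le c_1\sigma^r+rc_2\|p\|\sigma^{r-1}.\tag{13}$$

If $\|p\|>\sigma$, the conditional mean of $|\det B|$ is thus at most $C$ times that of $|\mu_{j_0}|$. By (9) and (12), $P^*(\|p\|>\sigma)\le C/\sqrt n$.

If $\|p\|\le\sigma$, the event $|\det(q_0,\dots,q_d)|<\eta$ contributes at most $\eta\prod_tE_0\|p_t-p\|\le C\eta\sigma^r$ to the expectation in (13). Altogether (11) fails with probability at most $C(\eta+n^{-1/2})$. ∎

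Fix a set $\Sigma$ of $r$ indices in $\{1,\dots,m\}\setminus\Delta$, and put
$$\ell=\frac1{32\,m'g_1(h)}.$$
Define $\phi_{ij}\in(0,\pi)$ by $\cot\phi_{ij}=\xi_{ij}$. This is the angle through which the facet hyperplane must be turned about ridge $j$ in order to meet $a_i$.

Call $j\in\{1,\dots,n-1\}$ *free* if $\phi_{ij}\ge\ell$ for all $i\in\{0,\dots,m\}\setminus(\Delta\cup\Sigma)$. If a free index exists, then $\ell<\pi$. In Case V this follows by taking $i=0$, and in Case U from $g_1(0)=1/\pi$. Since $\cot\ell\le1/\ell$, a free index $j$ satisfies
$$\ell\,\xi_{ij}\le1\qquad(i\notin\Delta\cup\Sigma).\tag{14}$$

**Lemma 7.** *For large $n$, each $j\in\{1,\dots,n-1\}$ is free with $P^*$-probability at least $1/4$.*

*Proof.* In Case U each $\phi_{ij}$ is uniform on $(0,\pi)$. The failure probability is at most $m'\ell/\pi=1/32$.

In Case V, call a ridge of a facet *rising* if the facet on its other side is at least as far from the origin. There are $nV$ pairs consisting of a facet that misses $a_0$ and one of its ridges. Exactly $U$ of them lead to a facet containing $a_0$. At least half of the others are rising. Since $E(U)<E(V)$, symmetry gives
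$$P^*(\text{ridge }j\text{ is rising})\ge\tfrac12\big(1-\tfrac1n\big).$$

In the plane spanned by $w_j$ and $e$, the ridge projects to the point $(\theta_j,h)$. After turning the frame through $\phi$, the coordinates of this point are
$$\theta(\phi)=\theta_j\cos\phi-h\sin\phi,\qquad h(\phi)=h\cos\phi+\theta_j\sin\phi.$$
Here $h(\phi)$ is the signed distance of the turned hyperplane from the origin. Use polar coordinates about the ridge point, and note that $P(s<h)\ge1/2$. For $i>n$, the conditional density of $\phi_{ij}$ is then at most
$$2\int_0^\infty t\,\psi\big(\theta(\phi)+t,\,h(\phi)\big)\,dt.$$

Suppose that $|\theta_j|\le\sigma$ and $h(\phi)\ge h$. Then $|\theta(\phi)|\le\sigma$, since $\theta(\phi)^2+h(\phi)^2$ is constant. At such $\phi$ the density is at most
$$2g_1(h(\phi))+2\sigma g_0(h(\phi))\le4g_1(h).$$

If ridge $j$ is rising but not free, the first point met by the turning hyperplane has $i>n$, $\phi_{ij}<\ell$ and $h(\phi_{ij})\ge h$. Together with $|\theta_j|\le\sigma$, this has probability at most $4m'\ell g_1(h)=1/8$. By Lemma 6, $P^*(|\theta_j|>\sigma)\to0$. So $j$ is free with probability at least $3/8-o(1)$. ∎

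### 5.3. *Construction of a Product Face*

*Proof of Proposition 3.* By Lemma 7 and Jensen's inequality, the $r$th moment of the number of free indices is at least $((n-1)/4)^r$. Only $O(n^{r-1})$ tuples have a repeated entry. By Lemma 6 we can fix $\eta=\eta(d)>0$ so that the expected number of $\eta$-regular tuples of free indices is at least $cn^r$.

This number never exceeds $n^r$. So with probability at least $c$ there are at least $cn^r$ such tuples. This event does not involve the points indexed by $\Sigma$. Fix all other points so that it occurs.

By Lemma 5, all $r$ points indexed by $\Sigma$ are close with probability at least $c(m')^{-r}$. Fix their values $s_i$ and $\|b_i\|$ so that this occurs as well. Their directions $\hat b_i=b_i/\|b_i\|$ are still independent and uniform. We have
$$\ell\xi_{ij}=k_i\Big(\sqrt n\,w_j^T\hat b_i-\frac{\sqrt n\,\theta_j}{\|b_i\|}\Big),\qquad\text{where}\quad k_i=\frac{\ell\|b_i\|}{\sqrt n\,(h-s_i)}\in[\tfrac12,1].\tag{15}$$

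For an index in a regular tuple, the subtracted term has absolute value at most $8$. The density of an $r$-dimensional orthogonal projection of $\sqrt n\,\hat b_i$ tends locally uniformly to the standard normal density. By regularity, $(\ell\xi_{ij_t})_{t=0}^d$ therefore has a density that is bounded below on each fixed bounded set. The bound depends only on that set and on $d$.

Put $\Xi_j=(\ell\xi_{ij})_{i\in\Sigma}\in\mathbb R^r$. Let $J_t$ be the set of free indices $j$ with
$$\|\Xi_j-2\cdot\mathbf 1-e_t\|\le\varepsilon.$$
The sets $J_0,\dots,J_d$ are disjoint. Each regular tuple of free indices lies in $J_0\times\dots\times J_d$ with probability at least $c$. Hence $\prod_t|J_t|$ has expectation at least $cn^r$. Every factor is at most $n$. So with probability at least $c$, all $|J_t|$ are at least $c_0n$ for a suitable $c_0\le1/(2r)$.

In this event select $L-1$ indices from each $J_t$, and call their union $J$. Let $\Phi$ be the face of $K$ on which $y_j=0$ for $j\in\Delta\setminus J$. For $j\in J$ all entries of $\Xi_j$ exceed $1$. By (10) and (14), the inequalities with $i\notin\Delta\cup\Sigma$ are redundant in the description of $\Phi$.

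After a positive rescaling of the slacks, (10) describes $\Phi$ as the set of nonnegative vectors $(\tilde y_i)_{i\in\Sigma\cup J}$ with
$$(\tilde y_i)_{i\in\Sigma}+\sum_{j\in J}\tilde y_j\,\Xi_j\in\mathbb R\mathbf 1.$$
Projecting along $\mathbf 1$ gives $\Phi\cong Q(z)$. The indices in $\Sigma$ receive the vectors $\zeta_0,\dots,\zeta_d$, and (5) holds with classes of size $L$.

For each of the finitely many possible sets $J$, the vectors $w_j$, $j\in J$, are linearly independent, and $|J|\le n-2$. So $(\Xi_j)_{j\in J}$ has a joint density. By Remark 1, $z$ is almost surely generic. Thus $\Phi$ is a product face with $I(\Phi)=\Delta\cup\Sigma$, and we have shown that
$$P^*(\Delta\cup\Sigma\in\mathcal I_L)\ge c\,(m')^{-r}.$$

Finally, count the pairs consisting of a generator and a member of $\mathcal I_L$ that contains its tight set. By symmetry their expected number is at least
$$\tfrac12E(N)\binom{m'}r\,c\,(m')^{-r}\ge cE(N).$$
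Each member of $\mathcal I_L$ occurs in at most $\binom{n+r}r$ pairs. ∎

## 6. The Complexity of the Reverse Conversion

*Proof of Theorem 1.* For each $I\in\mathcal I_L$ choose one product face $\Phi_I$ of width $L$ with $I(\Phi_I)=I$.

Let $v$ be a generator of $\Phi_I$. Each of the $r$ indices of $I$ that are not tight at $v$ is tight at $L-1$ or more neighbours of $v$. But $v$ has only $n$ neighbours, and each of them has exactly one new tight index. So at most $n/(L-1)$ indices have this property. Hence $v$ lies in at most $(n/(L-1))^r\le C$ of the chosen faces.

By Lemma 1 and Proposition 2, every order satisfies
$$C\,D\ \ge\ \sum_{I\in\mathcal I_L}\ \sum_{v\in\Phi_I}\operatorname{del}_{\Phi_I}(v)\ \ge\ c\,n^{r+\binom d2}\,\#\mathcal I_L .$$
Minimize over the orders, take expectations and apply Proposition 3. The last assertion of the theorem follows because $d$ is arbitrary. ∎

*Proof of Theorem 2.* The upper bounds in (a) follow from $N\le\binom{m+1}{d+1}$ and Proposition 1.

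For the lower bounds consider the face $x_0=0$ of $K$. It depends only on the directions of the $a_i$, so we may take these vectors to be standard Gaussian. In slack coordinates the face is the nonnegative part of a uniformly distributed $n$-dimensional subspace of $\mathbb R^m$. The kernel of a Gaussian $d\times m$ matrix has the same law as this subspace. Up to linear isomorphism, the face is therefore distributed as $Q(z)$ with independent Gaussian vectors $z_1,\dots,z_m\in\mathbb R^d$.

These vectors are almost surely generic. By Chernoff's bound, with probability at least $1-e^{-cn}$ each $\varepsilon$-ball about a $\zeta_i$ contains at least $cn$ of them. Then $K$ has a proper product face of width $L\ge cn$. Thus $N\ge L^{d+1}$, and Lemma 1 and Proposition 2 complete the proof of (a).

For (b), keep all of $W_0$ and $W_1$ and one element of each other class. A nonzero linear functional that vanishes on these $d-1$ single vectors has one sign on $W_0$ and the opposite sign on $W_1$. Drop the $d-1$ single coordinates, and rescale the others by the absolute values of this functional. This maps the corresponding face isomorphically onto the cone over the standard product of two $(L-1)$-simplices.

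Every triangulation of that product without new vertices has $\binom{2L-2}{L-1}$ maximal simplices (see [1]). A triangulation of the boundary of $K$ induces one on this face, and different maximal cells of the face lie in different maximal cells of the boundary. ∎

*Proof of Theorem 3.* Intersect a product cone of width $L$ with the hyperplane $\sum_jy_j=1$, and apply Proposition 2.

Genericity is ensured by the nonvanishing of $2^{O(L^2)}$ nonzero polynomials of degree $O(L^2)$. Their product cannot vanish on a whole grid whose side length exceeds its degree. So $z$ can be chosen subject to (5) with $O(L^2)$ bits per coordinate. Each vertex is then obtained from a linear system of size $d+1$. ∎

## 7. Conclusions

The overproduction factor $n$ of [2] has no polynomial counterpart in the reverse direction. On the same random polyhedra the factor is superpolynomial in $n$ as soon as $n$ and $m-n$ tend to infinity. No insertion rule changes this, whether it uses sorting, deep cuts or complete knowledge of the instance.

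The suggestion in [2] that degeneracy may reverse the ranking is confirmed for fixed $m-n\ge1$. Pivoting methods that resolve degeneracy by perturbation visit all maximal cells of a boundary triangulation. By Theorem 2(b) they need exponentially many steps with high probability. With the order of Proposition 1, every intermediate cone has at most $D+m+1$ facets, so the Double Description Method needs polynomially many arithmetic operations. Theorem 2(a) shows that the degree of this polynomial must grow quadratically in $m-n$.

Two questions remain open. The exponents in Theorem 2(a) differ by $d-1$, and we have not determined the exact one. Also, our constants come from Ramsey's theorem and are very small. For $m\ge2n$ we obtain a factor that is superpolynomial in $n$, but we do not prove that it is exponential in $n$ or superpolynomial in $N$.
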